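# Exactness of the Directed Cut Relaxation for 10-Stable Prize-Collecting Steiner Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reduction techniques solve many prize-collecting Steiner tree instances outright. The most effective of them compare an upper bound with a lower bound derived from the directed cut relaxation, so they succeed only if this relaxation is almost exact. We give a sufficient condition that places no restriction on the graph. If the optimal tree remains the unique optimum whenever costs and prizes are multiplied by individual factors between 1 and 10, the relaxation is exact, and a polynomial-time bound-based test deletes every other edge. For the classical Steiner tree problem the factor 8 suffices. On an arbitrary instance, the additive gap is at most the cost of those optimal decisions that such perturbations can overturn.

We also solve 8/5-stable metric Steiner tree instances in polynomial time, which answers a question of Freitag, Mohammadi, Potukuchi and Reyzin. Finally, we show that the deletion guarantee has no edge-by-edge version unless $\mathcal P=\mathcal{NP}$, and that no constant stability factor makes the relaxation exact for the maximum-weight connected subgraph problem.

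## 1 Introduction

In the *Steiner tree problem in graphs* (*SPG*) one connects a set of terminals by a tree of least cost. In the *prize-collecting Steiner tree problem* (*PCSTP*) a terminal may instead be given up at the expense of its prize. Rehfeldt, Koch and Maher [17] developed reduction techniques for the PCSTP, its rooted version (*RPCSTP*) and the *maximum-weight connected subgraph problem* (*MWCSP*). These techniques alone solved 257 of their 280 benchmark instances. Their strongest test for the (R)PCSTP uses a dual solution of the directed cut relaxation [21], and the same relaxation is central to later solvers [16]. Such a test needs a very small gap, which raises the question of which instances have one.

Classical answers restrict the graph or the terminals: the relaxation is exact for spanning trees [5] and on series-parallel graphs [8]. For general SPG instances the integrality gap is below 2 [4, 13], but a guarantee of that size is too weak for reductions.

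This paper gives an answer in terms of the weights. Following Bilu and Linial [3], call an instance *$\gamma$-stable* if one solution is the unique optimum however the weights are multiplied by individual factors in $[1,\gamma]$. Edge costs are assumed positive. We prove the following.

- The directed cut relaxation is exact on all 10-stable PCSTP and RPCSTP instances and on all 8-stable SPG instances (Theorem 8).
- On every (R)PCSTP instance, the relaxation pays in full for each edge that is bought, and each prize that is forfeited, in all optimal solutions of all perturbations by factors up to 10 (Theorem 9).
- Metric SPG instances that are promised to be 8/5-stable can be solved in polynomial time (Theorem 12). Whether any factor below 2 suffices was left open in [6].

Theorem 10 and Proposition 13 show two limits of these results. Our guarantees concern the relaxation solved to optimality. We do not claim that the dual-ascent heuristic always attains its value.

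Integrality of relaxations on stable instances was established for cut problems by Makarychev, Makarychev and Vijayaraghavan [12], by means of rounding schemes. For Steiner trees the closest results are the geometric study [6] and the local search analysis of Ganesh, Maggs and Panigrahi [7]. The latter compares two Steiner trees on their symmetric difference, and so can be used to recover the optimum of an SPG instance with a sufficiently large constant stability factor. Neither work treats prizes or the exactness of a relaxation.

## 2 The Prize-Collecting Steiner Tree Problem

An instance consists of an undirected graph $G=(V,E)$, costs $c:E\to\mathbb Q_{>0}$ and prizes $p:V\to\mathbb Q_{\ge0}$. A solution is a tree $S\subseteq G$ with at least one vertex. It pays for the *items*
$$I(S):=E(S)\cup(V\setminus V(S)).$$
With $w$ denoting $c$ on edges and $p$ on vertices, the objective is to minimize $C(S):=w(I(S))$. We also allow *fixed terminals*, which every solution must contain. The RPCSTP has one fixed terminal, and the SPG has fixed terminals and $p\equiv0$.

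### 2.1 Stability and the Relaxation

A *$\gamma$-perturbation* is a weight function $w'$ with $w\le w'\le\gamma w$. Call a solution $S$ *$\gamma$-robust* if
$$\gamma\, w\big(I(S)\setminus I(S')\big)\le w\big(I(S')\setminus I(S)\big)\tag{1}$$
for all solutions $S'$. Passing to a spanning tree shows that (1) then holds for all connected subgraphs $S'$ containing the fixed terminals.

The perturbation least favorable to $S$ multiplies exactly the items of $S$ by $\gamma$. Hence an instance is $\gamma$-stable with optimum $S$ if and only if (1) is strict for all solutions $S'\ne S$. In that case $S$ is $\gamma'$-robust for some rational $\gamma'>\gamma$.

Replace each edge $e=\{u,v\}$ by two arcs with variables $x_{uv}$ and $x_{vu}$, and write $x_e:=x_{uv}+x_{vu}$. The variable $y_v$ indicates that $v$ is in the tree, and $\rho_v$ that it is the root.

**Formulation 1.** *Directed Cut Relaxation*
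$$\min\ \sum_{e\in E}c_ex_e+\sum_{v\in V}p_v(1-y_v)$$
subject to $x\ge0$, $\rho\ge 0$, $\rho(V)=1$, $0\le y\le1$, $y_t=1$ for fixed terminals $t$, and
$$f(U):=x(\delta^-(U))+\rho(U)\ \ge\ y_v\qquad\text{for all } v\in U\subseteq V.\tag{2}$$

This program can be solved in polynomial time, since (2) is separated by minimum cuts. All results below remain true if $\rho_r=1$ is imposed for a fixed terminal $r$. For the RPCSTP this gives the relaxation used by the dual-ascent test of [17], where $1-y_t$ is the value of the arc that pays the prize of $t$.

Call a feasible point *tight* if $y_v=f(\{v\})$ for all $v$. The first lemma is a standard argument, compare [9, 14].

**Lemma 1.** *For each feasible $(x,\rho,y)$ there is a tight feasible $(x',\rho,y')$ with $x'\le x$ and $y'\ge y$. A tight point satisfies $x_e\le y_v$ for $v\in e$. Moreover, for every partition $\mathcal P$ of $V$ it satisfies*
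$$x(\delta(\mathcal P))\ \ge\ \sum_{U\in\mathcal P}\max_{v\in U}y_v-1,\tag{3}$$
*where $\delta(\mathcal P)$ is the set of edges joining different parts.*

*Proof.* Decrease $x$ to a minimal feasible vector $x'$, and let $f$ refer to $x'$. Fix $v$, and let $U$ be an inclusion-minimal minimizer of $f$ among the sets containing $v$.

An arc $(u,v)$ of positive value enters some set $U'$ with $f(U')=\max_{U'}y\le f(U\cup U')$. Submodularity gives $f(U\cap U')\le f(U)$, so $U\subseteq U'$ and $u\notin U$. Thus $f(\{v\})\le f(U)\le f(V)=1$, and $y'_v:=f(\{v\})$ is feasible.

For a tight point and $e=\{u,v\}$ we have $y_u\le f(\{u,v\})\le y_u+y_v-x_e$. Summing (2) over the parts gives (3). □

The deviation of a feasible point from a solution $S$ is measured by four quantities:
$$A:=\sum_{e\notin E(S)}c_ex_e,\qquad Z:=\sum_{v\in V(S)}p_v(1-y_v),$$
$$R:=\sum_{e\in E(S)}c_e(1-x_e),\qquad Y:=\sum_{v\notin V(S)}p_vy_v .$$
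The first two are additional expenses and the last two are savings. The objective value of the point is $C(S)+A+Z-R-Y$. The central result says that robustness against trees implies robustness against fractional points.

**Theorem 2.** *Let $\gamma\ge1$ be rational and let $S$ be $\gamma$-robust. Edges of $S$ are allowed to have cost zero. Then every feasible point of Formulation 1 satisfies*

*a) $\gamma R\le 8A+3Z$,*

*b) $\gamma Y\le 2A+2Z$.*

The proof takes the next two subsections. For a) we construct a sequence of partitions such that each edge outside $S$ crosses at most two of them, and then add up their inequalities (3).

### 2.2 Alternative-Based Arguments

We first simplify the instance. Give each fixed terminal the prize $\gamma C(S)$ and drop the requirement that it be included. Then $S$ stays $\gamma$-robust, and $A,Z,R,Y$ do not change. For part a) we take three more steps.

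1. Contract each edge of $S$ of cost zero, deleting loops and keeping parallel edges. The new vertex receives the sum of the prizes, the sum of the $\rho$-values and the larger $y$-value. Connected subgraphs lift to the old graph, so (1) is preserved.

2. Scale all weights so that the costs on $S$ are integers, while all other costs and all prizes are integer multiples of $\gamma/2$. Subdivide the edges of $S$ into edges of cost 1, and all other edges into edges of cost $\gamma/2$. New vertices get $p=\rho=y=0$, and new arcs inherit their $x$-values. To verify (1) for a connected subgraph, discard its partially used edges. If it contains no original vertex, compare it with a single original vertex.

3. Make the point tight by Lemma 1.

Apart from the common scaling, these steps do not decrease $R$ and do not increase $A$ or $Z$. So it suffices to prove a) for the resulting instance. Let $k:=|E(S)|$. We may assume $k\ge1$, since otherwise $R=0$.

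Root $S$ at a vertex $o$ such that each component of $S-o$ carries at most half of $p(V(S))$. Write $u\preceq v$ if $u$ is a descendant of $v$ or equal to it. For $v\in V(S)\setminus\{o\}$, let $e_v$ be the edge to its parent and let $D_v:=\{u\mid u\preceq v\}$. With the integers $q_v:=2p_v/\gamma$, define
$$W_v:=q(D_v)-|D_v|,$$
and, for $a\preceq v$,
$$g(a,v):=1+W_a-W_v=1+|D_v\setminus D_a|-q(D_v\setminus D_a).$$
Thus $g(a,v)$ is the net saving, with respect to the prizes $q$, from removing the path from $a$ to the parent of $v$ together with its side branches. It is a version along $S$ of Uchoa's local prize-collecting distance [19].

Let $d(u,z)$ be the least number of edges of a $u$–$z$ path in $(V,E\setminus E(S))$, or $\infty$ if there is none.

**Lemma 3.** *Let $v\ne o$ be a vertex of $S$.*

*a) $q(D_v)\ge2|D_v|$, that is, $W_v\ge|D_v|$.*

*b) If $u\preceq a\preceq v$ and $u'\in V(S)\setminus D_v$, then $d(u,u')\ge2g(a,v)$.*

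*Proof.* For a), apply (1) to $S-D_v$. For b), let $Q$ be a path that attains $d(u,u')$, and put $H:=D_v\setminus D_a$. The union of $S[D_a]$, $Q$ and $S-D_v$ is connected and omits $1+|H|$ edges of $S$. By (1),
$$\gamma(1+|H|)\le\tfrac\gamma2\,d(u,u')+p(H).$$
Hence $d(u,u')\ge2(1+|H|)-q(H)\ge 2g(a,v)$. □

We will also use the recursion
$$W_a=q_a-1+\sum_{h\text{ child of }a}W_h,\tag{4}$$
in which all $W_h$ are positive by Lemma 3 a).

Next, the edges of $S$ are labeled. The *window* of $v\ne o$ is
$$X_v:=\{a\in D_v\mid W_z>W_v\text{ for all }z\text{ with }a\preceq z\prec v\}.$$
It contains $v$, and with each of its vertices it contains the path from that vertex to $v$. For $u\in D_v$ set
$$\varphi(v):=\max_{a\in X_v}g(a,v),\qquad \operatorname{rad}(u,v):=\max_{a\in X_v,\ u\preceq a}g(a,v).$$
These are integers with $1\le\operatorname{rad}(u,v)\le\varphi(v)\le|D_v|\le k$. We call $\varphi(v)$ the *label* of $e_v$.

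For the SPG, the labels count upwards from the nearest terminal or branching vertex below the edge. A small prize interrupts this count only temporarily, much as in rainflow counting [18].

**Lemma 4.** *Let $v\ne o$ and $v'\ne o$ be vertices of $S$.*

*a) For $u\preceq v$, the edges $e_z$ with $u\preceq z\preceq v$ carry at least $g(u,v)$ distinct labels.*

*b) Let $v\prec v'$, and suppose that $\operatorname{rad}(u_0,v')<\varphi(v')$ for some $u_0\in D_v$. Then $\operatorname{rad}(u,v)<\operatorname{rad}(u,v')$ for all $u\in D_v$.*

*Proof.* If $v\in X_{v'}\setminus\{v'\}$, then $X_v\subseteq X_{v'}$ and $W_v>W_{v'}$. In this case
$$\varphi(v)<\varphi(v')\quad\text{and}\quad\operatorname{rad}(u,v)<\operatorname{rad}(u,v')\ \text{ for all }u\in D_v.\tag{5}$$

a) We may assume $W_u>W_v$. For $j=0,\dots,W_u-W_v$, let $v_j$ be the first vertex on the path from $u$ to $v$ with $W_{v_j}\le W_u-j$. By (4), $W$ drops by at most 1 in each upward step, so $W_{v_j}=W_u-j$. Hence $v_j\in X_{v_{j+1}}\setminus\{v_{j+1}\}$. By (5), the values $\varphi(v_j)$ of these $g(u,v)$ vertices increase strictly.

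b) By (5) we may assume $v\notin X_{v'}$. Let $b\in X_{v'}$ attain $\varphi(v')$. Then $b\not\preceq v$, because $v\notin X_{v'}$. Also $v\not\preceq b$, because otherwise $\operatorname{rad}(u_0,v')=\varphi(v')$.

Let $a$ be the lowest common ancestor of $v$ and $b$. Let $h$ and $h'$ be its children towards $v$ and $b$, respectively. Both $a$ and $h'$ lie in $X_{v'}$, and $W_{h'}\ge W_{v'}+1$. By (4) and Lemma 3 a),
$$W_a\ge W_h+W_{h'}-1\ge|D_v|+W_{v'}.$$
Consequently $\operatorname{rad}(u,v')\ge g(a,v')>|D_v|\ge\operatorname{rad}(u,v)$ for all $u\in D_v$. □

Each subtree is now extended into the rest of the graph. The *region* of $v\neq o$ is
$$B_v:=\{z\in V\mid d(u,z)<\operatorname{rad}(u,v)\text{ for some }u\in D_v\}.$$
Lemma 3 b) gives
$$d(u,u')\ge2\operatorname{rad}(u,v)\qquad\text{for }u\in D_v,\ u'\in V(S)\setminus D_v.\tag{6}$$
In particular, $B_v\cap V(S)=D_v$.

For $s=1,\dots,k$, let $C_s$ be the set of edges with label $s$. Define a partition $\mathcal P_s$ of $V$ by putting two vertices into the same part if they lie in the same regions $B_v$ with $\varphi(v)=s$. On $V(S)$ this partition induces the components of $S-C_s$.

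**Lemma 5.** *Each edge outside $S$ lies in $\delta(\mathcal P_s)$ for at most two values of $s$.*

*Proof.* Let $\alpha(z):=\min_{u\in V(S)}d(u,z)$. Consider an edge $\{z,z'\}\notin E(S)$, with its ends named so that $\alpha(z)\le\alpha(z')\le\alpha(z)+1$. Call $v$ *separating* if $B_v$ contains exactly one of $z,z'$. A separating vertex has $\varphi(v)\ge\alpha(z)+1$. It therefore suffices to show that at most one separating vertex has $\varphi(v)\ge\alpha(z)+2$.

Suppose that $v$ and $v'$ are two such vertices. Choose $u\in D_v$ within distance $\operatorname{rad}(u,v)-1$ of an end of the edge, and choose $u'\in D_{v'}$ likewise. Then
$$d(u,u')\le\operatorname{rad}(u,v)+\operatorname{rad}(u',v')-1.$$
By (6), applied with the larger of the two radii, $D_v$ and $D_{v'}$ are not disjoint. So we may assume $v\prec v'$.

Let $z_0$ be the end of the edge outside $B_{v'}$. We have $d(u,z_0)\le\operatorname{rad}(u,v)$. Some vertex $u_0$ of $S$ nearest to $z_0$ lies in $D_v$. Indeed, either $u$ is itself nearest, or every nearest vertex has distance less than $2\operatorname{rad}(u,v)$ from $u$, and (6) applies. Since $z_0\notin B_{v'}$,
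$$\operatorname{rad}(u_0,v')\le d(u_0,z_0)=\alpha(z_0)<\varphi(v').$$
Lemma 4 b) yields $\operatorname{rad}(u,v')>\operatorname{rad}(u,v)\ge d(u,z_0)$. Thus $z_0\in B_{v'}$, a contradiction. □

### 2.3 Bound-Based Arguments

It remains to show that the partitions account for enough of the savings $R$. We do this first for integral deviations from $S$. Let $V^-\subseteq V(S)$, and let $E^-\subseteq E(S)$ contain every edge of $S$ incident to $V^-$. For $C\subseteq E(S)$ define
$$\psi(C):=|C\cap E^-|-\big|\{\text{components of }S-C\text{ contained in }V^-\}\big|.$$

**Lemma 6.** $\displaystyle 2\sum_{s=1}^k\psi(C_s)\ge|E^-|-\tfrac32\,q(V^-).$

*Proof.* Summing Lemma 3 a) over the children of $o$ gives $q(V(S))\ge2k$. If $V^-=V(S)$, then $\psi\equiv-1$, and the claim follows.

So assume $V^-\ne V(S)$. Then $\psi(\emptyset)=0$, and $\psi$ is monotone. Indeed, removing one more edge raises the number of components inside $V^-$ by at most one, and it can do so only if the edge is in $E^-$. In particular, $\psi\ge0$.

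Let $S_0$ be the smallest subtree of $S$ that contains $V(S)\setminus V^-$. If $o\notin V(S_0)$, the choice of $o$ gives $q(V^-)\ge q(V(S))/2\ge k\ge|E^-|$, and we are done.

Now let $o\in V(S_0)$. Call a vertex of $S_0$ a *joint* if it is outside $V^-$ or has at least two children in $S_0$. The root and all childless vertices of $S_0$ are joints. For a joint $u\ne o$, let $\bar u$ be the last vertex before the next joint on the path from $u$ to $o$. The *segment* of $u$ consists of the edges $e_z$ with $u\preceq z\preceq\bar u$. Call it *open* if it is contained in $E^-$. A segment that is not open is a single edge, since inner vertices of segments lie in $V^-$.

Each edge $e_z$ of $S$ is of exactly one of two kinds:

- $z\in\{u\}\cup(D_{\bar u}\setminus D_u)$ for a joint $u\neq o$;
- $z\in D_h$ for a child $h\notin V(S_0)$ of a joint.

The sets $D_{\bar u}\setminus D_u$ and $D_h$ are pairwise disjoint subsets of $V^-$, and $|D_h|\le q(D_h)$. Hence
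$$|E^-|-q(V^-)\ \le\sum_{u:\ \text{segment of }u\text{ open}}g(u,\bar u)\ \le\ \sum_{s=1}^kn_s,$$
where $n_s$ is the number of open segments in which the label $s$ occurs. The second inequality is Lemma 4 a).

We finish by showing $\psi(C_s)\ge n_s/2$. Form $C'\subseteq C_s$ by choosing one edge of label $s$ from each of these $n_s$ segments. Every component of $S-C'$ contains a joint. Consider a component inside $V^-$ and a deepest joint in it. This joint has two children in $S_0$, and each of the two segments directly below it contains an edge of $C'$. So at least two edges of $C'$ have their upper end in the component. There are thus at most $n_s/2$ such components, and $\psi(C_s)\ge\psi(C')\ge n_s/2$. □

The last step is related to the familiar fact that the loss of a Steiner tree is at most half its cost [11].

*Proof of Theorem 2 a).* For $\theta\in(0,1)$ put
$$V^-_\theta:=\{v\in V(S)\mid y_v<\theta\},\qquad E^-_\theta:=\{e\in E(S)\mid x_e<\theta\}.$$
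By Lemma 1, $E^-_\theta$ contains all edges of $S$ incident to $V^-_\theta$. Let $\psi_\theta$ be the corresponding function, and let $a_s:=x(\delta(\mathcal P_s)\setminus E(S))$. Since $S-C_s$ has $|C_s|+1$ components $K$, inequality (3) gives
$$a_s\ \ge\ \sum_K\max_{v\in K}y_v-1-x(C_s)\ =\ \int_0^1\psi_\theta(C_s)\,d\theta .$$
By Lemma 6,
$$2\sum_sa_s\ \ge\ \int_0^1\Big(|E^-_\theta|-\tfrac32q(V^-_\theta)\Big)d\theta\ =\ R-\tfrac3\gamma Z.$$
On the other hand, Lemma 5 gives $\sum_sa_s\le2\,x(E\setminus E(S))=4A/\gamma$. Together these yield $\gamma R\le8A+3Z$. □

For part b) we use the guarantee of the algorithm of Goemans and Williamson in its Lagrangian form.

**Lemma 7** ([10], see also [2]). *Let $H$ be a graph with root $o$, costs $\hat c\ge0$ and penalties $\pi\ge0$. Let $\hat x\ge0$ and $0\le y\le1$ satisfy $\hat x(\delta(U))\ge y_v$ whenever $v\in U\subseteq V(H)\setminus\{o\}$. Then some tree $F$ containing $o$ satisfies*
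$$\hat c(F)+2\pi(V(H)\setminus V(F))\le2\sum_e\hat c_e\hat x_e+2\sum_{v\ne o}\pi_v(1-y_v).$$

*Proof of Theorem 2 b).* Let $P:=p(V(S))$, let $v^*$ maximize $y$ on $V(S)$, and put $\zeta:=1-y_{v^*}$. Then $P\zeta\le Z$.

Take $x$ as arc capacities, and add a source with an arc of capacity $\rho_v$ to each vertex $v$. By (2) there is a flow of value $1-\zeta$ from the source to $v^*$. Let $\rho'_v$ be the unused capacity of the arc from the source to $v$, so that $\rho'(V)=\zeta$. For $U\subseteq V\setminus V(S)$, flow conservation gives $\rho(U)-\rho'(U)\le x(\delta^+(U))$. Therefore
$$x(\delta(U))+\rho'(U)\ge f(U)\ge y_v\qquad\text{for all }v\in U.$$

Obtain $H$ by contracting $V(S)$ into a root $o$. For each $v\notin V(S)$, add an auxiliary edge $\{o,v\}$ of cost $P$ and value $\rho'_v$. Lemma 7 with $\pi:=\gamma p/2$ provides a tree $F$ with
$$\hat c(F)-\gamma\,p(V(F)\setminus\{o\})\le2(A+P\zeta)-\gamma Y.\tag{7}$$

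Deleting the auxiliary edges splits $F$ into a tree $F_0$ containing $o$ and one further tree $F_i$ for each deleted edge. Applying (1) to $S\cup F_0$ gives $\gamma\,p(V(F_0)\setminus\{o\})\le c(F_0)$. Applying it to $F_i$ gives $\gamma\,p(V(F_i))\le c(F_i)+P$. So the left side of (7) is non-negative, and $\gamma Y\le2A+2Z$. □

### 2.4 Consequences for Reductions

By Theorem 2, if $S$ is $\gamma$-robust, every feasible point has objective value at least
$$C(S)+\Big(1-\frac{10}\gamma\Big)A+\Big(1-\frac5\gamma\Big)Z.\tag{8}$$
For the SPG we have $Y=Z=0$, so 10 can be replaced by 8.

**Theorem 8.** *Let $S$ be the optimum of a 10-stable PCSTP or RPCSTP instance, or of an 8-stable SPG instance. Then Formulation 1 has optimal value $C(S)$. In each optimal point, $(x_e)_{e\in E}$ is the incidence vector of $E(S)$, and on the vertices of positive prize $y$ is the incidence vector of $V(S)$.*

*Proof.* The tree $S$ is $\gamma$-robust for a rational $\gamma>10$, or $\gamma>8$ for the SPG. By (8), an optimal point has value $C(S)$ and satisfies $A=Z=0$. Hence $R+Y=0$. Since $c>0$, the vector $x$ of an optimal point is minimal, so $x_e\le1$ by Lemma 1. Thus every term of $R$ and $Y$ vanishes. □

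Solving one linear program therefore either yields a provably optimal tree or shows that the instance is not 10-stable.

The orientation of the edges is essential here. Take a cycle of $n$ terminals with one edge of cost $n-2$ and unit costs otherwise. This SPG instance is $\gamma$-stable for all $\gamma<n-2$. Yet the point $x\equiv\frac12$ of the undirected cut relaxation is cheaper than the optimum.

A single tie destroys stability, so a statement about all instances is more useful. Call an item *$\gamma$-persistent* if every optimal solution of every $\gamma$-perturbation pays for it, and let $\Pi_\gamma$ be the set of these items. The *fragile cost* of the instance is $\Phi_\gamma:=OPT-w(\Pi_\gamma)$.

**Theorem 9.** *Let $S$ be an optimal solution of any PCSTP or RPCSTP instance, and let $\gamma\ge10$ be rational. Every feasible point of Formulation 1 has objective value at least*
$$OPT-\Phi_\gamma+\Big(1-\frac{10}\gamma\Big)\sum_{e\notin E(S)}c_ex_e .$$
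*In particular, the additive gap of the relaxation is at most $\Phi_{10}$. For the SPG, 10 can be replaced by 8.*

*Proof.* Let $w'$ be the perturbation that multiplies exactly the items of $\Pi_\gamma$ by $\gamma$. Each $w'$-optimal solution pays for all of $\Pi_\gamma$, so its $w'$-cost is at least $OPT+(\gamma-1)w(\Pi_\gamma)=w'(I(S))$. Hence $S$ is $w'$-optimal, and
$$\gamma\,w(\Pi_\gamma\setminus I(S'))\le w(I(S')\setminus I(S))\qquad\text{for all solutions }S'.$$
This says that $S$ is $\gamma$-robust for the weights $\hat w$ obtained from $w$ by setting the items of $I(S)\setminus\Pi_\gamma$ to zero. Apply (8) to $\hat w$, and use $w\ge\hat w$ and $\hat w(I(S))=OPT-\Phi_\gamma$. □

These theorems give a guarantee for the following standard polynomial-time test.

***LP Bound (LPB)**: Given an upper bound $UB$, delete an edge $e$ if Formulation 1 with the additional constraint $x_e\ge1$ has value greater than $UB$.*

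By Theorem 9, LPB deletes every edge $e\notin E(S)$ with
$$(1-10/\gamma)\,c_e>UB-OPT+\Phi_\gamma .$$
On a 10-stable instance, $\Phi_\gamma=0$ for some $\gamma>10$, and the relaxation itself supplies $UB=OPT$. The test then leaves exactly the edges of the optimal tree.

One might hope to drop the term $\Phi_\gamma$ and to delete each edge that is useless under all perturbations, whatever happens elsewhere in the instance. No polynomial-time test can do this unless $\mathcal P=\mathcal{NP}$.

**Theorem 10.** *Fix $\varepsilon\in(0,\frac12)$. Given an SPG instance on $n$ vertices and an edge $e$, it is $\mathcal{NP}$-hard to distinguish the following cases:*

*i) $e$ belongs to every optimal solution;*

*ii) $e$ belongs to no optimal solution of any $n^{1/2-\varepsilon}$-perturbation.*

*Proof.* Take a 3-SAT formula with $m$ clauses of three literals each, and put $L:=m^{\lceil1/\varepsilon\rceil}$. Two occurrences of literals *conflict* if they are complementary or lie in the same clause.

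Join two terminals $t,t'$ by an edge $e$ of cost $L$. For each clause add a $t$–$t'$ path of unit-cost edges with $3L$ inner vertices. Divide these into three *blocks* of $L$ consecutive vertices, one for each literal. For every two vertices in conflicting blocks, add a terminal joined to both by edges of cost $M:=2Lm+L+1$. Let $N$ be the number of these terminals. Of any two conflicting blocks, every Steiner tree contains at least one completely.

Suppose the formula is satisfiable. Omit the block of one true literal in each clause. Attach the other path vertices along their paths to $t$ or $t'$, attach the $N$ terminals as leaves, and add $e$. This tree costs $NM+2Lm+L$.

Now consider a Steiner tree without $e$. If one of the $N$ terminals has degree 2, the tree costs at least $(N+1)M$. Otherwise it contains a whole clause path and at least two blocks of every other clause, and so has at least $2Lm+L+1$ unit-cost edges. In both cases it is more expensive, and i) holds.

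Suppose the formula is unsatisfiable. The incomplete blocks of a Steiner tree are pairwise non-conflicting, so some clause has none. The tree thus contains all vertices of that clause path. If it also contains $e$, then $e$ can be exchanged for a unit-cost edge of this path. The exchange is an improvement under every $\gamma$-perturbation with $\gamma<L$. Since $n=O(m^2L^2)$, we have $n^{1/2-\varepsilon}<L$ for large $m$, and ii) holds. □

## 3 The Metric Steiner Tree Problem

In the metric SPG the graph is complete and $c$ satisfies the triangle inequality. Perturbations need not satisfy it. Stability is far more restrictive in this setting: the optimum of a 2-stable instance uses only terminals, so Theorem 8 says little.

Freitag et al. [6] solved 1.562-stable Euclidean instances. For general metrics they treated $\gamma>1.755$ under the assumption that no two non-terminals are adjacent in the optimum. They left open whether any $\gamma<2$ suffices without such an assumption. We show that $\gamma=8/5$ does, by adding degree constraints to the relaxation. Constraints of this form are discussed in [20].

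Throughout this section, $\gamma=8/5$ and $S$ is the optimum of a $\gamma$-stable metric instance with terminal set $T$. Root $S$ at a terminal $r$.

As observed in [6], every non-terminal of $S$ has degree at least 6. To see this, let it have degree $j$, and let its edges have total cost $\sigma$. Delete it and join its nearest neighbor in $S$ to its other neighbors. The new edges cost at most $(2-2/j)\sigma$, so stability requires $2-2/j>8/5$.

Hence $S$, oriented away from $r$, is feasible for the following program.

**Formulation 2.** *Formulation 1 with the additional constraints*
$$\rho_r=1,\qquad f(\{v\})=y_v\ \ (v\in V),\qquad x(\delta^+(v))\ge5y_v\ \ (v\in V\setminus T).$$

For real $s\ge0$, let $E_s$ be the set of edges of $S$ that cost more than $s$. Call the components of $S-E_s$ the *classes at level $s$*. To each class $K$ assign the set
$$U_K:=K\cup\{z\notin V(S)\mid c_{zu}\le\gamma s\text{ for some }u\in K\}.$$
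These sets may overlap. The next lemma bounds the overlap, by an argument in the spirit of Rajagopalan and Vazirani [15].

**Lemma 11.** *For $t\in V(S)$ and $z\notin V(S)$,*
$$\Lambda(t,z):=\int_0^\infty\big|\{K\text{ at level }s\mid t\notin K,\ z\in U_K\}\big|\,ds\ \le\ \frac{c_{tz}}\gamma .$$

*Proof.* Order $V(S)$ with $t$ first and the other vertices by non-decreasing distance from $z$. For $u\ne t$, let $\beta_u$ be the level at which $u$ ceases to be the first vertex of its class. With $J:=\{u\ne t\mid\beta_u>c_{zu}/\gamma\}$ we have
$$\Lambda(t,z)=\sum_{u\in J}(\beta_u-c_{zu}/\gamma).$$

Take the star that joins $z$ to $J\cup\{t\}$, and extend it to a tree on $V(S)\cup\{z\}$ by running Kruskal's algorithm on $E(S)$. The number of rejected edges that cost more than $s$ is one less than the number of classes at level $s$ that meet $J\cup\{t\}$. It is therefore at least $|\{u\in J\mid\beta_u>s\}|$. So the rejected edges cost at least $\sum_{u\in J}\beta_u$, and (1) gives
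$$\gamma\sum_{u\in J}\beta_u\le c_{tz}+\sum_{u\in J}c_{zu}.\qquad\square$$

**Theorem 12.** *On an 8/5-stable metric SPG instance, the edge values of each optimal point of Formulation 2 form the incidence vector of the optimal tree. Such instances can therefore be solved in polynomial time.*

*Proof.* Fix a feasible point. Let $a_s$ be the sum, over the classes $K$ at level $s$, of the values of the arcs that enter $U_K$ and do not belong to edges of $S$. Summing (2) over the $|E_s|+1$ sets $U_K$ gives
$$a_s\ \ge\ \sum_{e\in E_s}(1-x_e)-\sum_K\big(1-\max_{v\in K}y_v\big).$$
Classes containing a terminal contribute nothing to the last sum. In any other class $K$, a deepest vertex has at least five edges to its children. These edges lie in $E_s$, and they satisfy $x_e\le\max_Ky$ by Lemma 1. Different classes yield different edges. Thus $a_s\ge\frac45\sum_{e\in E_s}(1-x_e)$, and
$$\int_0^\infty a_s\,ds\ge\tfrac45R.\tag{9}$$

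Define the *load* of an arc as the integral over $s$ of the number of sets $U_K$ that it enters. Put $\alpha(z):=\min_{u\in V(S)}c_{zu}$ for $z\notin V(S)$, and $\alpha:=0$ on $V(S)$. An arc $(u,z)$ with $\{u,z\}\notin E(S)$ has load at most $(c_{uz}+\alpha(z))/\gamma$, as the following four cases show.

- If $u,z\in V(S)$, the load is the largest cost on the $u$–$z$ path in $S$. By (1), this is at most $c_{uz}/\gamma$.
- If only $z\in V(S)$, the arc can enter only the set of the class of $z$, and only while $\gamma s<c_{uz}$.
- If only $u\in V(S)$, the load is $\Lambda(u,z)\le c_{uz}/\gamma$.
- If $u,z\notin V(S)$, let $t\in V(S)$ be nearest to $z$. The classes without $t$ contribute at most $\Lambda(t,z)\le\alpha(z)/\gamma$. By the triangle inequality, the class of $t$ contributes only while $\alpha(z)\le\gamma s<\alpha(z)+c_{uz}$.

With $A':=\sum_zy_z\alpha(z)$ it follows that $\int_0^\infty a_s\,ds\le(A+A')/\gamma$. For $z\notin V(S)$, the degree constraint and the triangle inequality give
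$$5y_z\alpha(z)\le\sum_ux_{zu}\big(c_{zu}+\alpha(u)\big).$$
Summing over these $z$ yields $5A'\le A+A'$, so $A'\le A/4$. Together with (9),
$$R\le\frac{25}{16\gamma}A=\frac{125}{128}A.$$
The objective value is $C(S)+A-R$, and $S$ is feasible. An optimal point therefore has $A=R=0$. Since $x_e\le1$ and $c>0$, the claim follows. □

Formulation 2 may exclude the optimum of an unstable instance. Unlike Theorem 8, this result therefore relies on the promise of stability.

## 4 The Maximum-Weight Connected Subgraph Problem

In the MWCSP the vertices carry weights $p_v$ of either sign, and a connected vertex set of maximum weight is sought. Its directed cut relaxation maximizes $\sum_vp_vy_v$ over the tight points of Formulation 1. An instance is $\gamma$-stable if one vertex set is the unique optimum however the weights are multiplied by factors in $[1,\gamma]$.

The reductions of [17] were particularly successful on this problem. Nevertheless, Theorem 8 does not carry over. For the second part of the next proposition we use a result of Angelidakis et al. [1]. Under the planted clique conjecture, and for any fixed $\varepsilon>0$, no polynomial-time algorithm solves all $k^{1/2-\varepsilon}$-stable instances of weighted independent set on $k$ vertices. The same then holds for weighted vertex cover.

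**Proposition 13.** *There are $\Omega(\sqrt n)$-stable MWCSP instances on $n$ vertices whose directed cut relaxation is not exact. Under the planted clique conjecture, no polynomial-time algorithm solves all $n^{1/4-\varepsilon}$-stable MWCSP instances, for any fixed $\varepsilon\in(0,\frac14)$.*

*Proof.* Take a $\gamma$-stable vertex cover instance on a graph $H$ with $k\ge2$ vertices and weights $b>0$. Create a vertex of weight $-b_v$ for each $v\in V(H)$, and a vertex $r$ adjacent to all of these. For each edge of $H$, create a vertex adjacent to its two ends. Give $r$ and the edge vertices a weight greater than $\gamma\,b(V(H))$.

Under any $\gamma$-perturbation, an optimal set contains all positive vertices. Such a set is connected exactly if its negative vertices form a vertex cover of $H$. So the MWCSP instance is $\gamma$-stable. It has $n\le k^2$ vertices, and the second claim follows from [1].

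For the first claim let $H$ be complete, with one weight $k-2$ and unit weights otherwise. This instance is $\gamma$-stable for all $\gamma<k-2$, and its optimal cover costs $k-1$. Set $\rho_r=1$, and give the value $\frac12$ to all arcs leaving $r$ and to all arcs entering an edge vertex. This point collects all positive weight and pays only $(2k-3)/2<k-1$. □

## 5 Conclusions and Outlook

We have bounded the gap of the directed cut relaxation for the PCSTP, the RPCSTP and the SPG by the cost of the decisions that a constant-factor perturbation can overturn. On 10-stable instances a bound-based test removes all non-optimal edges. The proof also links the two families of reduction techniques: exchange arguments of the alternative-based kind, if they hold with a constant margin along a tree, force the lower bound to be exact.

These are sufficient conditions with worst-case constants. We have not run experiments, and we do not claim that the benchmark instances of [17] are 10-stable. Three questions remain open. The first is the smallest factor for which Theorem 8 holds. The second is whether dual-ascent with a guiding solution attains the optimum on instances of constant stability. The third is whether constant stability suffices for the MWCSP on geometric or bounded-degree graphs.
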